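\documentclass[11pt]{article}

\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\hypersetup{colorlinks=true,allcolors=blue}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Tensor trains are universal local surrogates\\ for quantum learning models}
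\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classical surrogate replaces a trained quantum model at inference time. The existing guarantee for local tensor-train (TT) surrogates leaves the bond dimension unbounded and has a sample complexity exponential in the number of features $N$. We determine the cost of surrogation for every data encoding and every patch of inputs, allowing arbitrary trainable circuits. The cost is governed by the \emph{reading number}, the number of inputs that one pass through the encoding gates can tell apart. Up to polynomial factors and a polynomial change of accuracy, this number equals both the size of the smallest uniform surrogates and the distribution-free sample complexity. For noiseless and for depolarized encodings, tensor trains are universal. If the models have polynomial-size surrogates of any kind, then an online algorithm builds TT surrogates, certifies each prediction, and answers an unlimited adversarial stream of inputs with a polynomial total number of quantum runs. On a cube of small radius $r$, a regular encoding costs $\exp\Theta(Nr)$, $\exp\Theta(Nr^2\log(1/r))$ or $\exp\Theta(Nr^2)$. The first case occurs exactly when the encoding permits Heisenberg-limited metrology. For angle encoding we find the exact base of the exponential, which is about $1.018$ at $r=0.1$.
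\end{abstract}

\section{Introduction}

Each prediction of a quantum machine learning (QML) model needs fresh runs of a quantum circuit. Classical surrogates aim to remove this recurring cost. Schreiber et al.\ \cite{Schreiber} obtained them from the Fourier series of a reuploading model, and Jerbi et al.\ \cite{Jerbi} studied general models that are trained quantumly and deployed classically. Shin et al.\ \cite{Shin23,Shin26} write quantum models as tensor networks, and in \cite{Shin26} they learn these by cross interpolation when the coefficient tensor has low rank.

One can also restrict the inputs to a patch \cite{NF25}. Lerch et al.\ \cite{Lerch} showed that Taylor truncation gives polynomial-cost surrogates of constant uniform error on cubes of radius $O(1/M)$, where $M$ counts the parameters. Nair and Ferrie \cite{NF26} compress the Taylor tensor into a tensor train (TT) and fit the result by empirical risk minimization (ERM). Their risk bound contains a compression error that has to be assessed empirically. Their sample bound contains the factor $I_0(2)^{2N}\approx5.2^N$ at every radius. This leaves three questions. On which patches do small surrogates exist? How much of the exponential factor is real? Could another format succeed where tensor trains fail?

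Earlier work gives partial information on the second question. Caro et al.\ \cite{Caro} bound the sample complexity by the number of Fourier frequencies, which does not depend on the patch. Banchi et al.\ \cite{Banchi}, the work closest to our statistical results, bound it by a R\'enyi mutual information. Their bound, like those of Cheng et al.\ \cite{CHY} for learning measurements, concerns a fixed embedding in which only the final measurement varies. In a reuploading model the embedding is trained too.

We answer the three questions for the class of all models with a given encoding. The idea is to regard the encoding gates as a memory that stores the input, and the rest of the circuit as a reader of that memory, in the sense of quantum reading \cite{Pirandola,DasWilde}.

\section*{Framework overview}

Fix $M$ encoding gates and an arbitrary set of inputs. The reading number $D(\tau)$ is the largest number of inputs that some circuit can identify with average success probability $\tau$, using each gate once. Let $S(\eps)$ be the number of bits needed to describe any model to uniform error $\eps$, in any format and with unlimited decoding time. Let $n(\eps)$ be the distribution-free sample complexity.

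\medskip\noindent\textbf{Deterministic certificate} (Theorems \ref{thm:cert} and \ref{thm:online}).
For a noiseless encoding we build a vector-valued tensor train $v(x)$ and a predictor $h(x)$, quadratic in $v(x)$, such that
\[
|g(x)-h(x)|\le 2\sqrt{M\bigl(1-\|v(x)\|^2\bigr)}
\]
for the target model $g$. The right side is computed classically. Whenever it is too large we call the quantum device and increase the bond dimension by one. This happens at most $M\,D(\eps^2/768M^2)$ times on any stream of inputs.

\medskip\noindent\textbf{Statistical guarantee and universality} (Theorem \ref{thm:main}).
For every encoding, noisy or not,
\[
\tfrac12\eps^2D(2\eps)\;\le\;S(\eps),\ n(\eps)\;\le\;\poly(M/\eps)\,D(c\eps^4).
\]
It follows that, for noiseless or depolarized encodings, the existence of short descriptions already implies that tensor trains provide them and can be built efficiently.

\medskip\noindent\textbf{Local dependence on the patch radius} (Theorems \ref{thm:pauli} and \ref{thm:three}).
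For angle encoding the optimal cost is $\exp(NH_2(\sin^2\frac r2)+o(N))$, where $H_2$ is the binary entropy. For $L$ Pauli uploads on the whole domain it is $(L+1)^N$ up to polynomial factors, although there are $(2L+1)^N$ frequencies. For regular noisy encodings there are exactly three laws at small radius.

\begin{figure}[h]
\centering
\fbox{\parbox{0.92\textwidth}{
\textbf{Workflow:} Certified TT surrogate for a noiseless encoding\\[4pt]
\textbf{Input:} The trained circuit, an accuracy $\eps$, and a stream of inputs\\
\textbf{Output:} An $\eps$-accurate prediction for each input\\[6pt]
1.\quad Begin with an empty list of stored inputs\\
2.\quad For the next input $x$, contract the tensor train to obtain $v(x)$\\
3.\quad If $1-\|v(x)\|^2\le\eps^2/(32M)$, return $h(x)$\\
4.\quad Otherwise store $x$, and estimate $g(x)$ and the new cores on the quantum device\\[4pt]
{\small The procedure does not need to know the patch or its reading number.}
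}}
\end{figure}

\section{Patches and the Reading Number}

Throughout, $d\ge2$ is fixed and $0<\eps\le\frac12$. The letters $c,C$ denote positive constants that depend only on $d$, unless stated otherwise. Logarithms are natural unless a base is shown. An unmarked matrix norm is the operator norm.

\begin{definition}[Encoding, circuit and model]\label{def:model}
A \emph{patch} is any nonempty set $\cX$. An \emph{encoding} assigns to each $x\in\cX$ channels $\Lambda_1(x),\dots,\Lambda_M(x)$, whose input and output dimensions are at most $d$ and independent of $x$. We write $J_t(x)$ for the Choi matrix of $\Lambda_t(x)$.

A \emph{circuit} prepares a state and applies these channels in order to subsystems. Between them it applies arbitrary $x$-independent channels on finite-dimensional registers. If its final state is $\rho(x)$ and $O$ is Hermitian with $\|O\|\le1$, then $g(x)=\Tr[O\rho(x)]$ is a \emph{model}. The class of all models is $\cG$. A \emph{shot} is the outcome $Y\in\{\pm1\}$ of the measurement $\{(I\pm O)/2\}$.

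The encoding is \emph{noiseless} if each $\Lambda_t(x)$ is conjugation by an isometry $U_t(x)$. It is \emph{$\gamma$-depolarized} if $J_t(x)\succeq\gamma I$ for all $t$ and $x$.
\end{definition}

Noiseless encodings include the gates $e^{-ix_jH_{j,\ell}}$ of \cite{NF26} on a bounded number of qubits, in any order. They also include state preparations, whose input dimension is one. Any gate followed by depolarizing noise of rate $d\gamma$ is $\gamma$-depolarized. Classical algorithms receive $x$ as its list of matrices $U_t(x)$ or $J_t(x)$.

\begin{definition}[Reading number]\label{def:D}
For $0<\tau\le1$, let $D(\tau)$ be the largest $K$ for which there are $x_1,\dots,x_K\in\cX$ (repetitions allowed), a circuit and a POVM $(E_j)$ with
\[
\frac1K\sum_{j=1}^K\Tr[E_j\rho(x_j)]\ge\tau .
\]
\end{definition}

\begin{lemma}[Upper bounds on the reading number]\label{lem:converse}
Suppose that one of the following holds for every circuit. The states and subspaces mentioned may depend on the circuit but not on $x$.
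\begin{enumerate}
\item[(i)] $\rho(x)\preceq Z\sigma$ for a state $\sigma$. Then $D(\tau)\le Z/\tau$.
\item[(ii)] $\rho(x)=\sum_\alpha w_\alpha(x)\rho_\alpha$ for states $\rho_\alpha$ and real weights, with $\sum_\alpha w_\alpha(x)^2/\nu_\alpha\le Z$ for a fixed probability vector $\nu$. Then $D(\tau)\le Z/\tau^2$.
\item[(iii)] $\rho(x)$ has a purification within distance $\sqrt\tau/2$ of a subspace of dimension at most $Z$. Then $D(\tau)\le4Z/\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) the success probability is at most $\frac ZK\sum_j\Tr[E_j\sigma]=Z/K$. In (ii) put $\sigma=\sum_\alpha\nu_\alpha\rho_\alpha$. Cauchy--Schwarz gives $\Tr[E_j\rho(x_j)]\le(Z\Tr[E_j\sigma])^{1/2}$, so the success probability is at most $\sqrt{Z/K}$. In (iii) let $P$ project onto the subspace. The triangle inequality gives $\sqrt\tau\le(\frac1K\sum_j\Tr[(E_j\otimes I)P])^{1/2}+\sqrt\tau/2\le\sqrt{Z/K}+\sqrt\tau/2$.
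\end{proof}

Each $J_t(x)$ is at most $d^2$ times the Choi matrix of the completely depolarizing channel. By (i), $D(\tau)\le d^{2M}/\tau$ is finite.

\begin{definition}[Surrogate size and sample complexity]\label{def:cost}
Let $S(\eps)$ be the least value of $\log_2|\cF|$ over families $\cF$ of functions on $\cX$ such that each $g\in\cG$ is uniformly within $\eps$ of a member of $\cF$.

Let $n(\eps)$ be the least $n$ for which some learner achieves the following for every $g\in\cG$ and every distribution $P_X$ on $\cX$. Given $n$ independent inputs from $P_X$ and one shot at each, it returns $\hat h$ with $\E R(\hat h)\le\eps^2$, where $R(h)=\E_X(h(X)-g(X))^2$.
\end{definition}

\begin{theorem}[Lower bound for every surrogate format]\label{thm:lower}
Both $S(\eps)$ and $n(\eps)$ are at least $\frac12\eps^2D(2\eps)$. The bound on shots also holds for learners that choose their inputs adaptively.
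\end{theorem}

\begin{proof}
Take a circuit, inputs and a POVM attaining $K=D(2\eps)$. For $s\in\{\pm1\}^K$, the observable $\sum_js_jE_j$ defines a model $g_s$. For uniformly random $s$,
\[
\E_s\frac1K\sum_js_jg_s(x_j)=\frac1K\sum_j\Tr[E_j\rho(x_j)]\ge2\eps .
\]
We may clip the members of $\cF$ to $[-1,1]$. Massart's finite class lemma \cite{Mohri} then gives
\[
\eps\le\E_s\max_{h\in\cF}\frac1K\sum_js_jh(x_j)\le\sqrt{\frac{2\log|\cF|}K},
\]
which proves the first bound. For a learner, let $P_X$ be uniform on the list $x_1,\dots,x_K$, so that $\E\frac1K\sum_j|\hat h(x_j)-g_s(x_j)|\le\eps$. Condition on the learner's random seed and on any random inputs, all of which are independent of $s$. The output is then determined by $n$ binary outcomes. The same display therefore applies, averaged over the conditioning, with $|\cF|\le2^n$.
\end{proof}

\section{Tensor-Train (TT) Representation}

Let the encoding be noiseless. After purifying the circuit we can write
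\[
\psi_t(x)=A_t(x)\psi_{t-1}(x),\qquad A_t(x)=C_t\,(U_t(x)\otimes I),\qquad g(x)=\ip{\psi_M(x)}{O\psi_M(x)},
\]
where $\psi_0$ is a fixed unit vector and the $C_t$ are fixed isometries. We compress each step onto the states reached by a few stored inputs. This is a regularized reduced-basis construction, in the spirit of \cite{Binev}.

\begin{definition}[TT predictor]\label{def:tt}
Fix $\lambda>0$ and stored inputs $z_1,\dots,z_k$. For $1\le t\le M$, let $\Psi_t$ be the matrix with columns $\psi_t(z_j)$. Put $Q_0=\psi_0$ and
\[
G_t=\Psi_t^*\Psi_t,\qquad Q_t=\Psi_t(G_t+\lambda I)^{-1/2},\qquad F_t(x)=Q_t^*A_t(x)Q_{t-1}.
\]
The tensor train, the predictor and the \emph{leakage} are
\[
v(x)=F_M(x)\cdots F_1(x),\qquad h(x)=\ip{v(x)}{Q_M^*OQ_M\,v(x)},\qquad \ell(x)=1-\|v(x)\|^2 .
\]
For the empty list, $v=0$ and $\ell=1$.
\end{definition}

The cores $F_t(x)$ are contractions of size at most $k\times k$, and they are linear in the entries of $U_t(x)$. Evaluating $h$ and $\ell$ takes $O(Mk^2)$ arithmetic operations. The predictor $h$ is itself a tensor train of rank at most $k^2$, with one core for each gate. If each feature enters once, this is the format of \cite{NF26}, with the entries of $U_t\otimes\overline{U_t}$ as local features.

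\section{Deterministic Error Bounds}

Put $R_t=I-Q_tQ_t^*=\lambda(\Psi_t\Psi_t^*+\lambda I)^{-1}$ and $\alpha_t(x)=\|R_t^{1/2}\psi_t(x)\|$. Note that $0\preceq R_t\preceq I$. The second inequality below is a version of Gao's quantum union bound \cite{Gao}.

\begin{theorem}[Pointwise certificate]\label{thm:cert}
For every input $x$,
\[
|g(x)-h(x)|\le2\sqrt{M\ell(x)},\qquad \ell(x)\le4\sum_{t=1}^M\alpha_t(x)^2 .
\]
\end{theorem}

\begin{proof}
We omit $x$. Let $v_0=1$, $v_t=F_tv_{t-1}$, $\tilde\psi_t=Q_tv_t$ and $\phi_t=A_t\tilde\psi_{t-1}$. Then $v_t=Q_t^*\phi_t$ and $\tilde\psi_t=\phi_t-R_t\phi_t$. Put $\beta_t=\|R_t^{1/2}\phi_t\|$. Since $Q_{t-1}$ is a contraction,
\[
\beta_t^2=\|\phi_t\|^2-\|v_t\|^2\le\|v_{t-1}\|^2-\|v_t\|^2,
\]
so $\sum_t\beta_t^2\le\ell$. Also $\|\psi_t-\tilde\psi_t\|\le\|\psi_{t-1}-\tilde\psi_{t-1}\|+\beta_t$, and hence $\|\psi_M-\tilde\psi_M\|\le\sqrt{M\ell}$. The first claim follows because $h=\ip{\tilde\psi_M}{O\tilde\psi_M}$ and both vectors have norm at most one.

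Since $A_t$ is an isometry, $\ip{\psi_t}{\tilde\psi_t}=\ip{\psi_{t-1}}{\tilde\psi_{t-1}}-\ip{\psi_t}{R_t\phi_t}$. Summing over $t$ gives
\[
\frac\ell2\le1-\|v_M\|\le\bigl|1-\ip{\psi_M}{\tilde\psi_M}\bigr|\le\sum_t\alpha_t\beta_t\le\Bigl(\ell\sum_t\alpha_t^2\Bigr)^{1/2}.\qedhere
\]
\end{proof}

Inputs that fail the certificate can be told apart, so there cannot be many of them.

\begin{lemma}[Stored inputs form a code]\label{lem:code}
Build a list one input at a time. Suppose that each added input has $\ell(x)>12M\lambda$ with respect to the list before it. Then the list has at most $M\,D(\lambda)$ entries.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:cert}, each added input has $\alpha_t(x)^2>3\lambda$ for some $t$. Fix $t$, and let $y_1,\dots,y_K$ be the entries for which this holds, in order. It suffices to show $K\le D(\lambda)$.

Let $\Phi_j$ have columns $\psi_t(y_1),\dots,\psi_t(y_j)$. The Schur complement formula gives
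\[
\frac{\det(\Phi_j^*\Phi_j+\lambda I)}{\det(\Phi_{j-1}^*\Phi_{j-1}+\lambda I)}
=\lambda+\ip{\psi_t(y_j)}{\lambda(\Phi_{j-1}\Phi_{j-1}^*+\lambda I)^{-1}\psi_t(y_j)}\ge4\lambda .
\]
The inequality holds because $\Phi_{j-1}\Phi_{j-1}^*\preceq\Psi_t\Psi_t^*$ when $y_j$ is added. Thus $G=\Phi_K^*\Phi_K$ has $\det(G+\lambda I)\ge(4\lambda)^K$. By the arithmetic--geometric mean inequality,
\[
\frac1K\Tr\sqrt G\ge\frac1K\Tr\sqrt{G+\lambda I}-\sqrt\lambda\ge\sqrt\lambda .
\]
Take the polar decomposition $\Phi_K=V\sqrt G$. The effects $Ve_je_j^*V^*$ sum to a projection, so they can be enlarged to a POVM. It identifies the states $\psi_t(y_j)$ with average probability at least
\[
\frac1K\sum_j(\sqrt G)_{jj}^2\ge\Bigl(\frac1K\Tr\sqrt G\Bigr)^2\ge\lambda .
\]
A circuit can keep $\psi_t(x)$ and feed dummy states to the later gates. Hence $K\le D(\lambda)$.
\end{proof}

We now assume that the trained circuit, including its readout, is available as a list of gates. A \emph{run} is an execution of a quantum circuit whose size is at most a constant multiple of that list, counting arbitrary gates on a bounded number of qubits. As in the ``knows what it knows'' setting \cite{KWIK}, the algorithm has to recognize the inputs it cannot answer.

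\begin{theorem}[Online construction, noiseless encodings]\label{thm:online}
Let $\lambda=\eps^2/(768M^2)$, $\chi=M\,D(\lambda)$ and $0<\delta<1$. For every adaptively chosen stream in $\cX$, the workflow above has the following properties with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] Every answer is within $\eps$ of $g(x)$.
\item[(ii)] At most $\chi$ inputs are stored. Every other input is answered classically in $O(M\chi^2)$ operations.
\item[(iii)] All updates together use $\poly(M,\chi,1/\eps)\log(2/\delta)$ runs and arithmetic operations.
\end{enumerate}
Moreover, $g$ has a TT surrogate of $\poly(M,\chi,1/\eps)$ bits that is $\eps$-accurate on all of $\cX$.
\end{theorem}

\begin{proof}
Put $\Psi_0=\psi_0$. The predictor is determined by the matrices $G_t$, $\Psi_M^*O\Psi_M$ and $\Psi_t^*C_t(e_{ab}\otimes I)\Psi_{t-1}$, where $e_{ab}$ ranges over matrix units. After adding ancillas, the circuit is unitary, $O$ is a Pauli operator, and each $e_{ab}$ is a combination of $O(1)$ Pauli operators. Each of the $O(Mk^2)$ entries can therefore be estimated by Hadamard tests. At the $k$-th update we estimate all of them afresh to accuracy $\zeta=c\lambda^3/k^2$, with total failure probability $\delta/(2k^2)$. This takes $O(Mk^2\zeta^{-2}\log(2Mk/\delta))$ runs. With probability at least $1-\delta$ no update fails.

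We check that this precision suffices. The estimate of $G_t$, taken Hermitian, has error at most $k\zeta\le\lambda/2$. The inverse square root is $O(\lambda^{-3/2})$-Lipschitz on matrices bounded below by $\lambda I/2$, as one sees from $X^{-1/2}=\frac2\pi\int_0^\infty(X+u^2I)^{-1}du$. The outer factors of a core have norm at most $\lambda^{-1/2}$. Its middle factor $\Psi_t^*A_t(x)\Psi_{t-1}$ has norm at most $k$ and error $O(k\zeta)$. So every core, and also $Q_M^*OQ_M$, has error $O(k^2\zeta/\lambda^2)$, uniformly in $x$. The exact cores are contractions. For small $c$, the computed values of $h(x)$ and $\ell(x)$ are therefore within $12M\lambda=\eps^2/(64M)$ of the exact ones, for all $x$ at once.

An accepted input has $\ell(x)\le\eps^2/(16M)$. Theorem \ref{thm:cert} gives $|g(x)-h(x)|\le\eps/2$, so the computed answer is $\eps$-accurate. For a stored input, $g(x)$ is one of the estimated entries. This proves (i). A stored input has $\ell(x)>12M\lambda$, so Lemma \ref{lem:code} gives (ii), and (iii) follows.

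For the last claim, keep supplying inputs that fail the test. After at most $\chi$ updates none remain. The estimated entries then describe a uniform surrogate.
\end{proof}

Depolarized encodings need a different construction. It combines a Hellinger packing argument, as in \cite{HO}, with the classical simulation of noisy channels used in metrology \cite{DKG}.

\begin{theorem}[Online construction, depolarized encodings]\label{thm:noisy}
Let the encoding be $\gamma$-depolarized. There is an algorithm which, with probability at least $1-\delta$, answers any adaptively chosen stream in $\cX$ to accuracy $\eps$ and stores at most $D(\frac12)$ inputs. Each answer is a median of tensor trains with diagonal cores, attached to one stored input. The total number of runs, the memory and the time per answer are $\poly(M,D(\frac12),1/\eps,\log(2/\delta))$, where the degree depends only on $d$ and $\gamma$. Moreover, $g$ has a surrogate of this form and of size $\poly(M,D(\frac12),1/\eps)$ that is $\eps$-accurate on all of $\cX$.
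\end{theorem}

\begin{proof}
Put $\dist(x,z)^2=\sum_t\|J_t(x)-J_t(z)\|_F^2$. Consider the circuit that prepares each normalized Choi state and measures it with a fixed informationally complete POVM. For probability vectors, $\sum_i\sqrt{p_iq_i}\le1-\frac18\|p-q\|_2^2$. The outcome distributions for $x$ and $z$ are products, so their Bhattacharyya coefficient is at most $\exp(-c_0\dist(x,z)^2)$, with $c_0=c_0(d)>0$.

When $k$ inputs are stored, we store $x$ if $\dist(x,z)^2>(2/c_0)\log(2k+2)$ for every stored $z$. For $i<j$, the coefficient of the $i$-th and $j$-th stored inputs is then at most $(2j)^{-2}$. Maximum-likelihood decoding of $K$ stored inputs has average error at most $\frac2K\sum_{j\le K}(j-1)(2j)^{-2}\le\frac12$. Hence $K\le D(\frac12)$.

Now fix a stored $z$. For gate $t$, take an orthonormal basis $B_1,\dots,B_m$ of the Hermitian matrices whose partial trace over the output vanishes, so $m\le d^4$. Write $J_t(x)=J_t(z)+\sum_bu_{t,b}(x)B_b$. Draw an index $b$ and a sign $s$ uniformly, and replace the gate by the channel with Choi matrix $J_t(z)+s\gamma B_b$. The weight $w_t(x)=1+sm\,u_{t,b}(x)/\gamma$ satisfies
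\[
\E\bigl[w_t(x)(J_t(z)+s\gamma B_b)\bigr]=J_t(x),\qquad
\E w_t(x)^2=1+\frac m{\gamma^2}\|J_t(x)-J_t(z)\|_F^2 .
\]
Do this independently for all gates and take one shot $Y$. The run does not depend on $x$. By multilinearity, the rank-one tensor train $Y\prod_tw_t(x)$ has mean $g(x)$. Within the acceptance radius of $z$, its second moment is at most $Z=(2k+2)^{2d^4/(c_0\gamma^2)}$. An average of $\lceil16Z/\eps^2\rceil$ copies has diagonal cores, and is within $\eps/2$ of its mean with probability at least $3/4$.

Before evaluating, round the coefficients $u_{t,b}(x)$ toward zero to multiples of $c\eps/M$. This does not increase the second moment. The mean is multilinear in the inserted maps and bounded by the product of their diamond norms, so it changes by at most $\eps/2$. There are $\exp O(M\log(M/\eps))$ rounded inputs. By Hoeffding's inequality, the median of $O(M\log(M/\eps)+\log(2k/\delta))$ independent averages is accurate for all of them, and for all $k$ stored inputs, except with probability $\delta/(2k^2)$. We rebuild these averages at each update. A uniform surrogate is obtained as in Theorem \ref{thm:online}.
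\end{proof}

\section{Statistical Learning Framework}

From here on the encoding is arbitrary. Let $J(x)=\bigotimes_tJ_t(x)$, a positive semidefinite matrix of size $q\le d^{2M}$. We use the standard description of circuits with open slots.

\begin{theorem}[Quantum testers \cite{GW,CDP}]\label{thm:testers}
There is a compact convex set $\cT$ of positive semidefinite $q\times q$ matrices, with $\Tr[TJ(x)]=1$ for all $T\in\cT$ and all $x$, that has the following property. The outcome probabilities of circuits followed by POVMs are exactly the functions $(x,j)\mapsto\Tr[W_jJ(x)]$ with $W_j\succeq0$ and $\sum_jW_j\in\cT$.
\end{theorem}

Thus every POVM on the states $T^{1/2}J(x)T^{1/2}$ can be realized by a circuit, and
\begin{equation}\label{eq:class}
\cG=\bigl\{x\mapsto\Tr[WJ(x)]\;:\;W=T^{1/2}OT^{1/2},\ T\in\cT,\ O=O^*,\ \|O\|\le1\bigr\}.
\end{equation}
The difficulty is the union over $T$, which has exponentially many parameters. The next lemma gives one decomposition that serves every $T$. Its proof uses a one-shot coding bound of the kind in \cite{Cheng} and a smoothing step of the kind in \cite{DR}, joined by a minimax argument.

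\begin{lemma}[One decomposition for all circuits]\label{lem:decomp}
Let $x_1,\dots,x_n\in\cX$, $J_i=J(x_i)$, $\bar J=\frac1n\sum_iJ_i$ and $D=D(\tau)$. There are matrices $A_i,B_i$ and a positive definite matrix $\bar\Delta$ such that
\[
J_i^{1/2}=A_i+B_i,\qquad A_iA_i^*\preceq D\bar J,\qquad\frac1n\sum_iB_iB_i^*\preceq\bar\Delta,\qquad\max_{T\in\cT}\Tr[T\bar\Delta]\le\tau .
\]
\end{lemma}

\begin{proof}
Fix $T\in\cT$, and put $\rho_i=T^{1/2}J_iT^{1/2}$ and $\bar\rho=\frac1n\sum_i\rho_i$. Draw indices $i_0,\dots,i_D$ independently and uniformly. Let $\Omega=\sum_j\rho_{i_j}$ and $E_j=\Omega^{-1/2}\rho_{i_j}\Omega^{-1/2}$, with inverses taken on the support. For a projection $\Pi$, expand
\[
\bigl\|\Omega^{-1/4}\rho_{i_j}\Omega^{-1/4}-\Omega^{1/4}\Pi\,\Omega^{1/4}\bigr\|_F^2\ge0
\]
and use $\Tr[\Pi\Omega^{1/2}\Pi\Omega^{1/2}]\le\Tr[\Pi\Omega]$. This gives
\[
\Tr[E_j\rho_{i_j}]\ge2\Tr[\Pi\rho_{i_j}]-\Tr[\Pi\Omega]=\Tr\Bigl[\Pi\Bigl(\rho_{i_j}-\sum_{l\ne j}\rho_{i_l}\Bigr)\Bigr].
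\]
Let $\Pi$ project onto the positive part of $\rho_{i_j}-D\bar\rho$. Average over $j$ and over the draw. No list of $D+1$ inputs can be identified with probability $\tau$, so
\begin{equation}\label{eq:hockey}
\frac1n\sum_i\Tr\bigl(T^{1/2}(J_i-D\bar J)T^{1/2}\bigr)_+<\tau\qquad\text{for every }T\in\cT .
\end{equation}

For any Hermitian $X$,
\[
\inf\{\Tr[T\Delta]:\Delta\succ0,\ \Delta\succeq X\}\le\Tr(T^{1/2}XT^{1/2})_+ .
\]
To see this, put $T_\zeta=T+\zeta I$, take $\Delta=T_\zeta^{-1/2}(T_\zeta^{1/2}XT_\zeta^{1/2})_+T_\zeta^{-1/2}+\zeta I$, and let $\zeta\downarrow0$.

Consider the convex set of tuples $(\Delta_i)$ with $\Delta_i\succ0$ and $\Delta_i\succeq J_i-D\bar J$, and write $\bar\Delta=\frac1n\sum_i\Delta_i$. By \eqref{eq:hockey}, $\inf_{(\Delta_i)}\Tr[T\bar\Delta]<\tau$ for each $T$. This infimum is upper semicontinuous in $T$, so its maximum over the compact set $\cT$ is attained and is below $\tau$. The function $\Tr[T\bar\Delta]$ is bilinear. Sion's minimax theorem \cite{Sion} therefore gives a single tuple with $\Tr[T\bar\Delta]\le\tau$ for all $T\in\cT$.

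Put $\Sigma=D\bar J$, so that $J_i\preceq\Sigma+\Delta_i$, and define
\[
A_i=\Sigma(\Sigma+\Delta_i)^{-1}J_i^{1/2},\qquad B_i=\Delta_i(\Sigma+\Delta_i)^{-1}J_i^{1/2}.
\]
Their sum is $J_i^{1/2}$. Also $A_iA_i^*\preceq\Sigma(\Sigma+\Delta_i)^{-1}\Sigma\preceq\Sigma$, and in the same way $B_iB_i^*\preceq\Delta_i$.
\end{proof}

\section{PAC Bounds via the Reading Number}

With independent uniform signs $s_i$, let
\[
\Rad_n=\sup_{x_1,\dots,x_n\in\cX}\E_s\sup_{g\in\cG}\frac1n\sum_is_ig(x_i).
\]
We use the matrix Khintchine inequality \cite[Thm.\ 4.1.1]{Tropp}: Hermitian $q\times q$ matrices satisfy $\E\|\sum_is_iZ_i\|\le(2\log(2q)\,\|\sum_iZ_i^2\|)^{1/2}$. Ambainis et al.\ \cite{ABSW} used the norm of one random matrix in a related way, to control all quantum query algorithms at once.

\begin{theorem}[Rademacher complexity of all models]\label{thm:rad}
For all $n\ge1$ and $0<\tau\le1$,
\[
\Rad_n\le3\sqrt\tau+4\sqrt{\frac{D(\tau)\log(2q)}n}.
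\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:decomp}, and let $W=T^{1/2}OT^{1/2}$ be as in \eqref{eq:class}. We have $\|T^{1/2}J_i^{1/2}\|_F=1$, and the numbers $b_i=\|T^{1/2}B_i\|_F$ satisfy $\frac1n\sum_ib_i^2\le\tau$. Since $J_i-A_iA_i^*=J_i^{1/2}B_i^*+B_iJ_i^{1/2}-B_iB_i^*$,
\begin{equation}\label{eq:small}
\frac1n\sum_i\bigl|\Tr[W(J_i-A_iA_i^*)]\bigr|\le\frac1n\sum_i(2b_i+b_i^2)\le3\sqrt\tau .
\end{equation}

Put $\Gamma=\bar J+\bar\Delta\succ0$ and $Z_i=\Gamma^{-1/2}A_iA_i^*\Gamma^{-1/2}$. These matrices do not depend on the model. They satisfy $0\preceq Z_i\preceq DI$. From $A_iA_i^*\preceq2J_i+2B_iB_i^*$ we get $\sum_iZ_i\preceq2nI$, and hence $\|\sum_iZ_i^2\|\le2nD$. The trace norm of $\Gamma^{1/2}W\Gamma^{1/2}$ is at most $\Tr[T\Gamma]\le2$. Therefore
\[
\E_s\sup_W\frac1n\sum_is_i\Tr[WA_iA_i^*]\le\frac2n\,\E_s\Bigl\|\sum_is_iZ_i\Bigr\|\le4\sqrt{\frac{D\log(2q)}n}.
\]
Adding \eqref{eq:small} completes the proof.
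\end{proof}

\subsection{ERM and uniform surrogates}

\begin{corollary}[Sample size]\label{cor:sample}
$n(\eps)\le CM\eps^{-4}D(c\eps^4)$, and this is achieved by least-squares ERM over $\cG$.
\end{corollary}

\begin{proof}
A minimizer exists by compactness in \eqref{eq:class}. Since $\E[Y\mid X]=g(X)$ and $g\in\cG$, its excess squared loss equals $R(\hat h)$. The squared loss is $4$-Lipschitz on $[-1,1]$. Symmetrization and the contraction lemma \cite{Mohri} give $\E R(\hat h)\le8\Rad_n$. Take $\tau=(\eps^2/48)^2$ and $n\ge64^2\eps^{-4}D(\tau)\log(2q)$ in Theorem \ref{thm:rad}.
\end{proof}

To pass from average error to uniform error we follow the sample compression argument of Moran and Yehudayoff \cite{MY}.

\begin{corollary}[Surrogate size]\label{cor:size}
$S(\eps)\le CM^3\eps^{-2}\log^2(M/\eps)\,D(c\eps^2)$.
\end{corollary}

\begin{proof}
For each gate, partition the channels into cells of diamond-norm diameter at most $\eps/(2M)$. Choose one input from each product of cells that the encoding meets. This gives a set $\cX_0\subseteq\cX$ with $\log|\cX_0|=O(M\log(M/\eps))$. Replacing an input by its representative changes any model by at most $\eps/2$. It thus suffices to achieve error $\eps/2$ on $\cX_0$.

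By Theorem \ref{thm:rad}, some $n\le CM\eps^{-2}D(c\eps^2)$ has $\Rad_n\le\eps/24$. A \emph{record} consists of $n$ points of $\cX_0$ and $n$ values from a grid in $[-1,1]$ of spacing at most $\eps/12$. To each record assign a fixed model that matches its values within $\eps/24$, if there is one.

Fix $g\in\cG$ and a distribution $\mu$ on $\cX_0$. By symmetrization and contraction, there are $x_1,\dots,x_n\in\cX_0$ with
\[
\E_\mu|h-g|\le\frac1n\sum_i|h(x_i)-g(x_i)|+2\Rad_n\qquad\text{for all }h\in\cG .
\]
Record these points with the rounded values of $g$. The assigned model has $\E_\mu|h-g|\le\eps/6$, so $\mu(|h-g|>\eps/2)\le\frac13$.

This holds for every $\mu$. By the minimax theorem for finite games, some distribution on records errs by more than $\eps/2$ with probability at most $\frac13$ at each point of $\cX_0$. By Hoeffding's inequality, there are $O(1+\log|\cX_0|)$ records whose median has error at most $\eps/2$ on all of $\cX_0$. Each record takes $O(nM\log(M/\eps))$ bits.
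\end{proof}

\subsection{Consolidated guarantee: universality of tensor trains}

We can now state the main result.

\begin{theorem}[The cost of surrogation]\label{thm:main}
For every encoding and every patch,
\begin{align*}
\tfrac12\eps^2D(2\eps)&\le S(\eps)\le CM^3\eps^{-2}\log^2(M/\eps)\,D(c\eps^2),\\
\tfrac12\eps^2D(2\eps)&\le n(\eps)\le CM\eps^{-4}\,D(c\eps^4).
\end{align*}
For any family of encodings and patches with fixed $d$, the following are equivalent. Each bound is required for all members of the family and all accuracies.
\begin{enumerate}
\item[(a)] The models have uniform surrogates of $\poly(M/\eps)$ bits, in some format.
\item[(b)] The models can be learned under every input distribution from $\poly(M/\eps)$ shots.
\item[(c)] $D(\tau)\le\poly(M/\tau)$.
\end{enumerate}
If the encodings are noiseless, or $\gamma$-depolarized for a fixed $\gamma>0$, these are also equivalent to:
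\begin{enumerate}
\item[(d)] The models have uniform TT surrogates, of the form in Theorem \ref{thm:online} or \ref{thm:noisy}, with size and evaluation time $\poly(M/\eps)$.
\end{enumerate}
In that case, with probability at least $1-\delta$, an unlimited adaptive stream of inputs is answered to accuracy $\eps$ with $\poly(M/\eps,\log(2/\delta))$ runs in total.
\end{theorem}

\begin{proof}
The inequalities are Theorem \ref{thm:lower} and Corollaries \ref{cor:sample} and \ref{cor:size}. They give the equivalence of (a), (b) and (c). By Theorems \ref{thm:online} and \ref{thm:noisy}, (c) implies (d) and the final statement. Finally, (d) is a special case of (a).
\end{proof}

\begin{remark}[The lower bound does not need huge circuits]
Let the encoding be noiseless and $K\le D(2\eps)$. In Theorem \ref{thm:lower}, keep only the $K$ inputs that are identified best. Their purified states occupy at most $dK$ dimensions of the memory at each gate. Each trainable block can then be replaced by a channel on dimension $O(K)$. So circuits with $M\poly(K)$ gates already require $\frac12\eps^2K$ bits. If (c) fails, no single polynomial bounds the surrogate size of all polynomial-size circuits.
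\end{remark}

\section{Application to Quantum Learning Models}

We now take the patch of \cite{NF26}, the cube $\cB(x_0,r)=\{x\in\mathbb R^N:\|x-x_0\|_\infty\le r\}$. Each feature enters through $L$ gates in any order, so $M=NL$. We use the Holevo--Schumacher--Westmoreland (HSW) theorem \cite{Holevo,SW} in the following form. Let $\omega_\pm$ be states, let $\mathsf H$ be the von Neumann entropy, and let
\[
0<a<\mathsf H\Bigl(\frac{\omega_++\omega_-}2\Bigr)-\frac{\mathsf H(\omega_+)+\mathsf H(\omega_-)}2 .
\]
Then there are $\lceil e^{aN}\rceil$ $N$-fold tensor products of these states that can be identified with probability tending to one. The right side is called the Holevo quantity.

\begin{theorem}[Standard encodings]\label{thm:pauli}
In (i) and (ii), let the gates be Pauli rotations $e^{-ix_jP/2}$.
\begin{enumerate}
\item[(i)] If $r\le\pi/2$ and $b=\lceil\pi/(2Lr)\rceil$, then $2^{\lfloor N/b\rfloor}\le D(\tau)\le(1+\sin r)^{NL}/\tau$.
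\item[(ii)] If $r\ge\pi$, then $(L+1)^N\le D(\tau)\le(L+1)^N/\tau$.
\item[(iii)] For angle encoding, where gate $j$ prepares $R_Y(x_j)|0\rangle$, let $r\le\pi/2$, $\tau<1$ and $\eps<\frac12$ be fixed. Then $D(\tau)$, $S(\eps)$ and $n(\eps)$ all equal $\exp\bigl(NH_2(\sin^2\frac r2)+o(N)\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Absorb the rotations by $x_0$ into the circuit, and put $u=\cos(r/2)$ and $w=\sin(r/2)$. Expand each gate as $\cos(y/2)I-i\sin(y/2)P$, where $y$ is the offset of its feature. This writes the purified final state as $\psi(x)=\sum_{\alpha\in\{0,1\}^M}c_\alpha(x)\psi_\alpha$, with fixed unit vectors $\psi_\alpha$.

(i) Let $\nu$ be the product of Bernoulli distributions with mean $w/(u+w)$. By Cauchy--Schwarz,
\[
\psi(x)\psi(x)^*\preceq\Bigl(\sum_\alpha\frac{|c_\alpha(x)|^2}{\nu_\alpha}\Bigr)\sum_\alpha\nu_\alpha\psi_\alpha\psi_\alpha^* .
\]
The scalar is a product of $M$ factors $(u+w)\bigl(\cos^2(y/2)/u+\sin^2(y/2)/w\bigr)$. Since $w\le u$, each is largest at $|y|=r$, where it equals $(u+w)^2=1+\sin r$. Lemma \ref{lem:converse}(i) gives the upper bound. For the lower bound, divide the features into blocks of size $b$ and give each block a common offset $\pm\pi/(2bL)$. A GHZ state sent through the gates of a block acquires the relative phase $\pm\pi/2$. This reveals the sign with certainty.

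(ii) Up to a global phase, $\psi(x)$ is a vector polynomial of degree at most $L$ in each $e^{ix_j}$. It lies in a fixed space of dimension at most $(L+1)^N$, so Lemma \ref{lem:converse}(i) applies. Conversely, probe the gates of each feature with $(L+1)^{-1/2}\sum_{a=0}^L|1^a0^{L-a}\rangle$, where $|0\rangle$ and $|1\rangle$ denote $\pm1$ eigenvectors of the generators. This gives orthogonal states at $L+1$ values spaced by $2\pi/(L+1)$.

(iii) Here the $\psi_\alpha$ are orthonormal. Under the weights $|c_\alpha(x)|^2$, the bits of $\alpha$ are independent with means at most $w^2\le\frac12$. For any $\eta>0$, Hoeffding's inequality puts $\psi(x)$ within $e^{-\eta^2N}$ of the span of the $\psi_\alpha$ with $|\alpha|\le(w^2+\eta)N$. This span has dimension at most $\exp(NH_2(\min\{w^2+\eta,\frac12\}))$. Apply Lemma \ref{lem:converse}(iii) and let $\eta\downarrow0$. The two pure states at offsets $\pm r$ have an average with eigenvalues $u^2$ and $w^2$, so the HSW theorem gives the matching lower bound. Theorem \ref{thm:main} transfers the result to $S$ and $n$.
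\end{proof}

The experiments of \cite{NF26} use angle encoding and include the radius $r=0.1$. There $\exp H_2(\sin^2\frac r2)\approx1.018$. An exponential factor is therefore unavoidable for the whole class, but its base is $1.018$ rather than $5.2$. For arbitrary circuits with Pauli encoding and $r\le\pi/2$, part (i) and Theorem \ref{thm:online} give the a priori bound
\[
\chi\le768\,M^3\eps^{-2}(1+\sin r)^M .
\]

Next let every gate be a copy of a channel $\Lambda_y$, where $y$ is the offset of its feature. Call the family \emph{regular} if its derivative at $0$ is nonzero and it has twice continuously differentiable Kraus operators $K_1(y),\dots,K_k(y)$ that are linearly independent at $0$. With all operators evaluated at $0$, put
\[
H=i\sum_aK_a^*\dot K_a,\qquad\cS=\spn\{K_a^*K_b\}.
\]
Zhou and Jiang \cite{ZJ} proved that $y$ can be estimated at the Heisenberg limit if and only if $H\notin\cS$.

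\begin{theorem}[Three laws for local surrogation]\label{thm:three}
For a regular family, define
\[
\kappa(r)=\begin{cases}
r,&H\notin\cS,\\
r^2,&\dot K_a\in\spn\{K_1,\dots,K_k\}\text{ for all }a,\\
r^2\log(1/r),&\text{otherwise.}
\end{cases}
\]
There are $c,C,r_0>0$, depending only on the family and on $L$, with the following property. For fixed $r\le r_0$, $\tau<1$ and $\eps<\frac12$, and for all sufficiently large $N$,
\[
e^{cN\kappa(r)}\le D(\tau),\ S(\eps),\ n(\eps)\le e^{CN\kappa(r)} .
\]
\end{theorem}

The second condition implies $H\in\cS$, so the cases are disjoint. The proof is in Appendix \ref{app:three}. A noiseless $Z$ rotation has $\kappa=r$. If it is followed by partial amplitude damping, then $\kappa=r^2\log(1/r)$. If it is followed by partial dephasing or depolarization, then $\kappa=r^2$.

\section{Discussion}

The three questions of the introduction have the following answers.
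\begin{itemize}
\item Polynomial-size surrogates exist exactly on the patches whose reading number is polynomial.
\item On a cube of fixed radius the exponential factor is real. Its rate is set by the information that the encoding gates can transmit.
\item For noiseless and depolarized encodings, no format achieves polynomial size where tensor trains do not.
\end{itemize}

These statements concern all models with a given encoding. An individual model can be much simpler than its class. The efficient constructions also need access to the gates of the trained circuit. With only black-box samples, Corollary \ref{cor:sample} bounds the number of shots, but we do not show that ERM is computationally efficient.

Some questions remain open. Our proof of TT universality does not cover noise of intermediate Kraus rank, such as amplitude damping, although the bounds on $S$ and $n$ do. Theorem \ref{thm:online} uses the reading number at success probability of order $\eps^2/M^2$, and we do not know whether this dependence on $M$ can be removed. Finally, for Pauli rotations with trainable gates between them, we determine the exponent at small radius only up to a constant factor.

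\appendix

\section{Appendix: Proof of the Three Laws}\label{app:three}

We prove Theorem \ref{thm:three}. By Theorem \ref{thm:main} it suffices to bound $D(\tau)$ for each fixed $\tau<1$, with constants independent of $\tau$. Constants may now depend on the family and on $L$. Let $J(y)$ be the Choi matrix of $\Lambda_y$, and let $V(y)=\sum_aK_a(y)\otimes|a\rangle$ be its Stinespring isometry. At $y=0$ we have $V^*\dot V=-iH$, and $H$ is Hermitian. The change of Kraus basis and the probe states used below come from quantum metrology \cite{DKG,ZJ}.

\begin{lemma}[Upper bounds]
For small fixed $r$ and large $N$, $D(\tau)\le e^{CN\kappa(r)}$.
\end{lemma}

\begin{proof}
Fix channels $\Gamma_1,\dots,\Gamma_m$ whose affine hull contains all channels of the given dimensions. Any Hermitian $X$ with vanishing partial trace over the output is a combination of their Choi matrices, with real coefficients of size $O(\|X\|)$.

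\emph{Case $\kappa=r$.} Write $\Lambda_y=\Lambda_0+\sum_bw_b(y)\Gamma_b$ with $w_b=O(r)$. Give $\Lambda_0$ probability $1-mr$ and each $\Gamma_b$ probability $r$. The sum of squared weights divided by probabilities is $1+O(r)$. Expanding all $M$ gates, Lemma \ref{lem:converse}(ii) gives $D(\tau)\le e^{O(Mr)}/\tau^2$.

\emph{Case $\kappa=r^2$.} The hypothesis implies that $\dot J(0)$ is supported on the range of $J(0)$. So $J(0)\pm a\dot J(0)$ are the Choi matrices of channels $\Lambda_\pm$, for some fixed $a>0$. Taylor's theorem gives
\[
\Lambda_y=\frac{1+y/a}2\Lambda_++\frac{1-y/a}2\Lambda_-+\sum_bw_b(y)\Gamma_b,\qquad w_b=O(r^2).
\]
Give each of $\Lambda_\pm$ probability $(1-mr^2)/2$ and each $\Gamma_b$ probability $r^2$. The same sum is now $1+O(r^2)$, so $D(\tau)\le e^{O(Mr^2)}/\tau^2$.

\emph{Remaining case.} Here $H=\sum_{a,b}\eta_{ab}K_a^*K_b$ for a Hermitian matrix $\eta$. Replace $V(y)$ by $(I\otimes e^{iy\eta})V(y)$. This leaves the channel unchanged and makes $V(0)^*\dot V(0)=0$. The difference $E_y=V(y)-V(0)$ then has $\|E_y\|=O(r)$ and $\|V(0)^*E_y\|=O(r^2)$. Hence
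\[
\|V(0)+zE_y\|\le e^{C_1r^2}\qquad\text{for complex }|z|\le2 .
\]
Insert these operators in the purified circuit. The output is a vector polynomial in $z$ that equals $\psi(x)$ at $z=1$. By Cauchy's estimate, its coefficient of $z^j$ has norm at most $2^{-j}e^{C_1Mr^2}$. That coefficient lies in a fixed space of dimension at most $\binom Mjm_1^j$, where $m_1$ is the number of entries of $V$.

Truncate at degree $p=\lceil2C_1Mr^2\rceil$. The error is at most $2^{-p}e^{C_1Mr^2}$, which tends to zero. The total dimension is at most $(em_1M/p)^p=\exp O(Mr^2\log(1/r))$. Lemma \ref{lem:converse}(iii) completes the proof.
\end{proof}

\begin{lemma}[Lower bounds]
For small fixed $r$ and large $N$, $D(\tau)\ge e^{cN\kappa(r)}$.
\end{lemma}

\begin{proof}
We use one gate for each feature and ignore the others. Let $\omega(y)$ be the normalized Choi state, which a circuit can prepare, and put $\bar\omega=(\omega(r)+\omega(-r))/2$.

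\emph{Case $\kappa=r^2$.} By Pinsker's inequality, the Holevo quantity of $\omega(\pm r)$ is at least $\frac18\|\omega(r)-\omega(-r)\|_1^2$. This is at least $cr^2$ because $\dot\omega(0)\ne0$. Apply the HSW theorem.

\emph{Case $\kappa=r^2\log(1/r)$.} Write $\omega(y)=F(y)F(y)^*$, where the $k$ columns of $F(y)$ are the vectorized Kraus operators, with a common normalization. The matrix $F^*F$ is positive definite near $0$, so $\mathsf H(\omega(y))$ is twice continuously differentiable there. The mean entropy of $\omega(\pm r)$ is therefore $\mathsf H(\omega(0))+O(r^2)$.

Since $\bar\omega=\omega(0)+O(r^2)$, its $k$ largest eigenvalues contribute $\mathsf H(\omega(0))+O(r^2)$ to its entropy, and its other eigenvalues are $O(r^2)$. Also $\bar\omega=XX^*$ for the block matrix
\[
X=\tfrac12\bigl[F(r)+F(-r),\ F(r)-F(-r)\bigr]=\bigl[F(0),\ r\dot F(0)\bigr]+O(r^2).
\]
By hypothesis $[F(0),\dot F(0)]$ has rank greater than $k$. So the $(k+1)$-th singular value of $X$ is at least $cr$. The corresponding eigenvalue of $\bar\omega$ contributes at least $cr^2\log(1/r)$ to the entropy. This dominates the $O(r^2)$ terms, and the HSW theorem applies.

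\emph{Case $\kappa=r$.} The space $\cS$ contains $I$ and is closed under adjoints. The component of $H$ orthogonal to $\cS$ is thus nonzero, Hermitian and traceless. It is a positive multiple of $\rho_0-\rho_1$ for two states $\rho_0,\rho_1$. These states agree on $\cS$, and $\theta=\Tr[H(\rho_0-\rho_1)]>0$.

Purify both with the same reference system, and let $v_0(y),v_1(y)$ be the vectors obtained by applying $V(y)$. At $y=0$ their marginals on the environment agree, since the entries are expectations of the operators $K_a^*K_b$. There is therefore a unitary $U$ on the output and reference with $Uv_1(0)=v_0(0)$. From $V^*\dot V=-iH$ we obtain
\[
\xi(y):=\ip{v_0(y)}{Uv_1(y)}=1+i\theta y+O(y^2).
\]
Take a control qubit in the state $|+\rangle$. Prepare one of the two purifications according to the control, apply the gate, apply $U$ if the control is $1$, and discard everything except the control. This multiplies its off-diagonal entry by $\xi(y)$.

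Repeat this over a block of $b=\lfloor\pi/(2\theta r)\rfloor$ features with a common offset $\pm r$. Since $\xi(\pm r)^b=\pm i+O(r)$, a Pauli $Y$ measurement reveals the sign with error at most $\frac14$ when $r$ is small. The blocks give $\lfloor N/b\rfloor$ independent uses of a binary channel whose capacity is at least $\log2-H_2(\frac14)>0$. Shannon's coding theorem gives $D(\tau)\ge e^{cNr}$.
\end{proof}

\end{document}
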